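\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\defeq}{\coloneqq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Failure of gradient descent on orthogonal tensors]{How Often Gradient Descent from Small Initialization Fails to Decompose an Orthogonal Third-Order Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

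\begin{document}

\begin{abstract}
We study gradient descent for writing a full-rank, orthogonally decomposable, symmetric third-order tensor on $\RR^d$ as a sum of $d+m$ cubes. The loss is the squared Frobenius norm, the step size is constant, and the initialization is Gaussian of polynomially small scale. Descent from a small initialization is known to begin by following a greedy matching. We determine how many components this stage misses and what happens afterwards. For fixed $m$ and $\beta<1$, with probability tending to one as $d\to\infty$, the missed components stay missed for at least $\exp(d^\beta)$ further iterations. For unit weights and $m=0$, the probability of finding the decomposition within this horizon tends to $\sum_{j\in\ZZ}(-1)^j2^{-j^2}=0.1211\ldots$, and with probability at least $0.5346-o(1)$ the iterates converge to a spurious local minimum. Unit weights are the worst case for the matching. For all weights, it misses a component with probability between $2^{-m-1}$ and $(m+2)2^{-m-1}$.
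\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A common way to decompose a real symmetric third-order tensor $T$ on $\RR^d$ is to apply a local method to the nonconvex problem
\begin{equation}\label{eq:problem}
\min_{W\in M(k,d)}\ \cL(W)\defeq\Big\|\sum_{i=1}^k\w_i^{\otimes3}-T\Big\|^2 .
\end{equation}
Here $M(k,d)$ is the space of real $k\times d$ matrices, $\w_i$ is the $i$th row of $W$, and $\|\cdot\|$ is the Frobenius norm. Such methods fail frequently \cite{kolda,tomasi}. Arjevani and Vinograd \cite{AV} looked for the cause in the instance $k=d$, $T=T_\e\defeq\sum_a\e_a^{\otimes3}$, and constructed many families of symmetric critical points. A list of critical points does not say which of them an algorithm meets, how often it meets them, or whether it gets away. This article addresses these questions for gradient descent started from a small random matrix. In the instance of \cite{AV} with $d$ large, it converges to a non-global local minimum more often than not.

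\section{Main results}\label{sec:main}
We fix the setting, state the results, and then compare them with earlier work. The longer proofs are in the appendices.

The target is any orthogonally decomposable tensor of rank $d\ge3$. The algorithm commutes with orthogonal changes of coordinates, so after rescaling we may take
\[
T=\sum_{a=1}^d\lambda_a\e_a^{\otimes3},\qquad 0<\lambda_a\le1 .
\]
Let $k=d+m$ with $m\ge0$, and let $g_{ia}$ be independent standard Gaussians. Gradient descent is the iteration
\begin{equation}\label{eq:gd}
W(t+h)=W(t)-\tfrac h6\nabla\cL(W(t)),\qquad W(0)=(\sigma g_{ia}),
\end{equation}
where $t$ ranges over $0,h,2h,\dots$. All statements about \eqref{eq:gd} assume that
\begin{equation}\label{eq:standing}
0<h\le\tfrac1{10},\qquad 0<\sigma\le D^{-C},\qquad D\ge\max\{10,\ k,\ 1/\textstyle\min_a\lambda_a\},
\end{equation}
where $C$ is a sufficiently large absolute constant. We write $t_1$ for the first multiple of $h$ that is at least $D^5/\sigma$.

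\begin{definition}\label{def:greedy}
Put $s_{ia}=1/(\lambda_ag_{ia})$ if $g_{ia}>0$, and $s_{ia}=\infty$ otherwise. The \emph{greedy matching} scans the pairs $(i,a)$ with finite $s_{ia}$ in increasing order, and matches row $i$ to column $a$ if both are still free. Let $N$ be the number of columns that remain free. The \emph{partial decomposition} $W^*\in M(k,d)$ has entry $\lambda_a^{1/3}$ at each matched pair $(i,a)$ and zeros elsewhere.
\end{definition}

The principle that descent from a small initialization follows such a matching is due to earlier work \cite{YGG,RNWL}. We need it in the following quantitative form.

\begin{prop}\label{prop:first}
Assume \eqref{eq:standing}. With probability $1-O(1/D)$ the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|W_{ia}(t)|\le D^7\sigma$ for every unmatched pair $(i,a)$ and all $t\le t_1$.
\item $\|W(t_1)-W^*\|\le D^8\sigma$.
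\item If $m=N=0$, then $\|W(t)-W^*\|\le\sigma e^{-(t-t_1)/D^2}$ for all $t\ge t_1$.
\end{enumerate}
\end{prop}

If $N=0$, then $W^*$ is a global minimizer. If $N\ge1$, it is a saddle with positive semidefinite Hessian: for a free column $b$, replacing a zero row by $x\e_b$ changes the loss by $x^6-2\lambda_bx^3$. For $T=T_\e$, $k=d$ and $N=1$, it is the saddle $\fC_5=I_{d-1}\oplus0$ of \cite{AV}, up to permutations. Since a descent direction exists, Proposition~\ref{prop:first} does not yet show that the algorithm fails. Our results take up the matter from there.

\begin{itemize}[leftmargin=*]
\item We compute the law of $N$ for $T_\e$ and prove that no choice of weights is worse.
\item For fixed $m$ and large $d$, we show that the iterates keep approaching $W^*$ for a nearly exponential time.
\item When $k=d$ and $N=1$, we show that they never leave, and that their limit is a spurious local minimum.
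\end{itemize}

\subsection{Missed components}
Let $N_{d,m}$ be the state at time $\log2$ of the continuous-time chain that starts at $d$ and jumps from $j$ to $j-1$ at rate $j(j+m)$.

\begin{theorem}\label{thm:law}
For $T=T_\e$, the variable $N$ has the law of $N_{d,m}$. For arbitrary weights,
\begin{equation}\label{eq:dom}
\PP(N>j)\le\PP(N_{d,m}>j)\qquad\text{for all }j\ge0,
\end{equation}
and
\begin{equation}\label{eq:twosided}
2^{-m-1}\le\PP(N\ge1)\le(m+2)\,2^{-m-1}.
\end{equation}
As $d\to\infty$, the probability $\PP(N_{d,m}=0)$ decreases to
\begin{equation}\label{eq:pim}
\pi_m\defeq1+\sum_{l\ge1}(-1)^l\,\frac{2l+m}{l+m}\binom{l+m}{l}2^{-l(l+m)} .
\end{equation}
\end{theorem}

Thus the most symmetric target, which is also the best conditioned, loses the most components. By Proposition~\ref{prop:first} and \eqref{eq:twosided}, all $d$ components are recovered at time $t_1$ with probability at least $1-(m+2)2^{-m-1}-O(1/D)$. For $h=1/10$ and $\sigma=D^{-C}$ this takes $D^{O(1)}$ iterations. The number of extra terms needed for a given confidence is bounded independently of $d$ and of the weights.

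\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|}\hline
$m=k-d$&0&1&2&3&5&10\\\hline
$\pi_m$&0.121&0.326&0.535&0.701&0.892&0.994\\\hline
\end{tabular}
\medskip
\caption{The limiting success probabilities of Corollary~\ref{cor:theta}, rounded to three decimals.}
\end{table}

\subsection{Third-order saddles}
The next theorem shows that running the algorithm much longer does not help.

\begin{theorem}\label{thm:trap}
Fix $m\ge0$ and $0<\beta<1$, and assume \eqref{eq:standing}. With probability tending to one as $d\to\infty$, uniformly in the weights, $D$, $h$ and $\sigma$,
\[
\|W(t)-W^*\|\le d\,\min\{\sigma,\ t^{-1/4}\}\qquad\text{for all }\ t_1\le t\le\sigma^{-4}\exp(d^\beta).
\]
\end{theorem}

\begin{cor}\label{cor:theta}
In the setting of Theorem~\ref{thm:trap}, let $T=T_\e$. The probability that $\cL(W(t))<1/2$ for some $t\le\sigma^{-4}\exp(d^\beta)$ tends to $\pi_m$ as $d\to\infty$. For $k=d$ the limit is
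\[
\pi_0=\sum_{j\in\ZZ}(-1)^j2^{-j^2}=0.1211\ldots .
\]
\end{cor}

Indeed, $\cL(W^*)=N$, so Theorem~\ref{thm:trap} gives $\cL(W(t))=N+o(1)$ throughout its time interval. If $N\ge1$, then Proposition~\ref{prop:first}(a), applied to a free column, gives $\cL(W(t))\ge1-o(1)$ for $t\le t_1$ as well.

\subsection{Spurious minima}
All the non-global critical points tabulated in \cite{AV} for the Frobenius norm are saddles. It turns out that $\fC_5$ is a limit of spurious local minima, and that gradient descent converges to these.

\begin{theorem}\label{thm:min}
Let $k=d\ge3$ and assume \eqref{eq:standing}. Outside an event of probability $O(1/D)$, if $N=1$ then $W(t)$ converges to a non-global local minimum $W^\infty$ of $\cL$ with $\|W^\infty-W^*\|\le\sigma^{1/4}$. After relabeling the columns, the rows of $W^\infty$ are
\begin{itemize}[leftmargin=*]
\item the vectors $\lambda_a^{1/3}\e_a$, $3\le a\le d-1$, and
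\item three pairwise non-parallel vectors in the span of $\e_1,\e_2$ whose cubes sum to $\lambda_1\e_1^{\otimes3}+\lambda_2\e_2^{\otimes3}$.
\end{itemize}
For all weights, $\PP(N=1)>0.32$. For $T=T_\e$,
\[
\lim_{d\to\infty}\PP(N=1)=2\sum_{l\ge1}(-1)^{l-1}l^2\,2^{-l^2}=0.5346\ldots .
\]
\end{theorem}

\subsection{Related work}
\subsubsection{Greedy dynamics}
The closest work is that of Yarotsky, Golikov and Gusev \cite{YGG}. They prove that, for a diagonal target and vanishing initialization, gradient flow is organized by a greedy bipartite matching, and they derive a large-system law for the loss. The same selection rule appears in multi-spiked tensor PCA \cite{BGP}. It also appears in the work of Ren, Nichani, Wu and Lee \cite{RNWL} on networks with even activations, where the initialization is polynomially small, the teacher has $P\le d^c$ neurons and the student has about $P\log P$. We claim no novelty for the mechanism behind Proposition~\ref{prop:first}, and prove it only to have the estimates we need. Theorems~\ref{thm:law}--\ref{thm:min} concern the last $O(1)$ components and the dynamics after the matching has ended. To our knowledge they are new.

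\subsubsection{Convergence and landscape}
Convergence guarantees with polynomial over-parametrization are given in \cite{WWLMG,GRWZ} for algorithms modified by regularization and reinitialization. Bad local minima for related objectives are constructed in \cite{WWLMG,ABKPT}, and \cite{ABKPT} gives basins of positive measure. Symmetry breaking critical points of \eqref{eq:problem} are studied in \cite{ABFKTW,AV}, and the third-order character of $\fC_5$ in \cite{AV,Arj}. The theorem that gradient descent avoids strict saddles \cite{LSJR} does not apply to $W^*$.

\subsubsection{Tools}
The exponential waiting times of the greedy matching on a complete bipartite graph are well known, see \cite{ADS}. Up to a change of time, $N_{d,m}$ is the line-of-descent process of population genetics \cite{tavare}. The proof of \eqref{eq:dom} uses the standard fact that deleting a vertex changes a greedy matching along an alternating path, cf.\ \cite{DF}. The passage from a \L ojasiewicz inequality to a finite trajectory length follows \cite{AMA}.

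\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:matching} treats the greedy matching, and Section~\ref{sec:near} the landscape near $W^*$. Appendix~\ref{app:gen} contains local estimates, and Appendix~\ref{app:proofs} the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
Put $R=T-\sum_i\w_i^{\otimes3}$, $G_{ij}=\langle\w_i,\w_j\rangle$, $\mu_a=\lambda_a^{1/3}$ and $F=-\nabla\cL/6$. Then
\begin{equation}\label{eq:F}
F_{ib}=\sum_{a,c}R_{acb}W_{ia}W_{ic}=\lambda_bW_{ib}^2-\sum_jG_{ij}^2W_{jb}.
\end{equation}
A superscript $+$ denotes the value after one step, so that $W^+=W+hF$.

Let $A$ be the set of matched columns, $B$ the set of free columns and $J$ the set of free rows. Thus $|B|=N$ and $\ell\defeq|J|=N+m$. The row matched to $a\in A$ is also labeled $a$. Subscripts $A$ and $J$ on a matrix denote the corresponding blocks of rows, and $T_B=\sum_{b\in B}\lambda_b\e_b^{\otimes3}$. Set $s_a=s_{aa}$ for $a\in A$, and $s_i=\infty$ for a free row or column $i$. By induction along the scan, a matching made of pairs with finite times is the greedy one if and only if
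\begin{equation}\label{eq:stable}
s_{ia}=\infty\quad\text{or}\quad s_{ia}>\min\{s_i,s_a\}\qquad\text{for every unmatched pair }(i,a).
\end{equation}

We write $x\lesssim y$, or $x=O^*(y)$, if $|x|\le D^cy$ for an absolute constant $c$ that does not depend on $C$. Finitely many such constants occur, and $C$ is chosen after all of them. A quantity $O^*(\sigma^{1/4})$ is therefore smaller than each fixed negative power of $D$ used below.

Let $\cE$ be the event on which:
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $D^{-3}\le|g_{ia}|\le D$ for all $i,a$;
\item any two of the finite times $s_{ia}$ differ by a factor of at least $1+D^{-5}$;
\item $|1/g_{ja}-1/g_{ia}|$ and $|1/g_{jb}-1/g_{i'b}|$ differ by at least $D^{-6}$ whenever $a\ne b$ and $j\notin\{i,i'\}$.
\end{enumerate}
For a standard Gaussian $g$, the variables $g$, $\log|g|$ and $1/g$ have bounded densities. The three items involve at most $D^2$, $D^4$ and $D^5$ choices of indices. Hence $\PP(\cE)=1-O(1/D)$. Proposition~\ref{prop:first} and the convergence statement of Theorem~\ref{thm:min} hold deterministically on $\cE$.

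\section{The greedy matching}\label{sec:matching}
Let $\Phi$ be the Gaussian distribution function. The times $s_{ia}$ are independent, and
\[
\PP(s_{ia}>s)=e^{-\Lambda_a(s)},\qquad\Lambda_a(s)\defeq-\log\Phi\big(1/(\lambda_as)\big).
\]
Each $\Lambda_a$ increases from $0$ to $\log2$. At time $s$, all that the scan has revealed about a pair with two free ends is that its time exceeds $s$. The set $I(s)$ of free columns is therefore a Markov chain, in which
\begin{equation}\label{eq:rate}
\text{each }a\in I(s)\text{ is removed at rate }(|I(s)|+m)\Lambda_a'(s).
\end{equation}

For $T_\e$ all the $\Lambda_a$ coincide, and a change of time shows that $N$ has the law of $N_{d,m}$. Put $q_l=l(l+m)$ and let $X_l$ be independent exponentials of mean one. The formula for a sum of exponentials with distinct rates gives
\begin{equation}\label{eq:tail}
\PP(N_{d,m}>j)=\PP\Big(\sum_{l=j+1}^d\frac{X_l}{q_l}>\log2\Big)
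=\sum_{l=j+1}^d2^{-q_l}\prod_{\substack{j<n\le d\\ n\ne l}}\frac{q_n}{q_n-q_l}.
\end{equation}
The middle expression increases with $d$, and is at most $2/j$ by Markov's inequality. Since $q_n-q_l=(n-l)(n+l+m)$, the product for $j=0$ equals
\[
(-1)^{l-1}\frac{2l+m}{l+m}\binom{l+m}{l}\cdot\frac{d!\,(d+m)!}{(d-l)!\,(d+l+m)!}.
\]
The last fraction is at most one and tends to one. Dominated convergence gives \eqref{eq:pim}. For $j=1$ and $m=0$ the product acquires the factor $1-l^2$, which gives the limit of $\PP(N=1)$ stated in Theorem~\ref{thm:min}.

The function $\phi(j)=(m+2)j/(j+m+1)$ satisfies $q_j(\phi(j-1)-\phi(j))=-(m+1)\phi(j)$, and $\phi(j)\ge1$ for $j\ge1$. Hence
\begin{equation}\label{eq:eigen}
\PP(N_{d,m}\ge1)\le\EE\phi(N_{d,m})=2^{-m-1}\phi(d)\le(m+2)2^{-m-1}.
\end{equation}

We also need the state in which the matching leaves the free rows. For $j\in J$ and $a\in A$, the entry $W_{ja}$ moves until column $a$ is matched. It then rests near $\sigma f_{ja}$, where
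\begin{equation}\label{eq:f}
f_{ja}\defeq\Big(\frac1{g_{ja}}-\frac1{g_{aa}}\Big)^{-1}=g_{ja}+\frac{g_{ja}^2}{g_{aa}-g_{ja}}.
\end{equation}
The last term is positive by \eqref{eq:stable}. This bias gives the free rows a small positive correlation, on which Theorem~\ref{thm:trap} depends.

\begin{lemma}\label{lem:moments}
Fix $m$, $N_0$ and $0<\nu\le1/100$, and let $d\to\infty$. With probability $1-o(1)$, uniformly in the weights, either $N>N_0$ or the following holds. There are numbers $v_0=1+o(1)$ and $c_0\asymp1/\log d$ such that, for all $j\in J$ and $i\in J\setminus\{j\}$, we have $\max_a|f_{ja}|\le d^\nu$ and
\begin{gather*}
\frac1d\sum_af_{ja}^2=v_0+O(d^{-1/4}),\qquad\frac1d\sum_af_{ia}f_{ja}=c_0v_0+O(d^{-1/4}),\\
\frac1d\sum_af_{ja}^4=O(1),\qquad\frac1d\sum_af_{ia}^2f_{ja}^2=1+o(1),\qquad\frac1d\sum_af_{ia}^3f_{ja}=o(1),
\end{gather*}
where $a$ ranges over $A$.
\end{lemma}

\section{The landscape near a partial decomposition}\label{sec:near}
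\subsection{The reduced dynamics}
Call a triple of column indices \emph{tangent} if some element of $A$ occurs in it at least twice, and \emph{normal} otherwise. Near $W^*$, the matched rows quickly cancel the tangent entries of $R$. The free rows respond to the normal entries that remain. For $j,l\in J$ put
\[
K_{jl}=G_{jl}^2-\sum_{a\in A}W_{ja}^2W_{la}^2 ,
\]
and let $\cU=\{W:\|W-W^*\|\le\sigma^{1/4}\}$.

\begin{lemma}\label{lem:reduced}
Let $W\in\cU$ and $0<\rho\lesssim\sigma$. Suppose that $\|W_J\|\lesssim\rho$ and $\|F_A\|\lesssim\rho^4$. Let $j\in J$. For $b\in A$,
\begin{equation}\label{eq:redA}
F_{jb}=-\sum_{l\in J}\big(K_{jl}-2G_{jl}W_{jb}W_{lb}+2W_{jb}^2W_{lb}^2\big)W_{lb}+O^*(\rho^6).
\end{equation}
For $b\in B$, with $z=\max_{l\in J}|W_{lb}|$,
\begin{equation}\label{eq:redB}
F_{jb}=\lambda_bW_{jb}^2-\sum_{l\in J}K_{jl}W_{lb}+O^*\big(\rho^2\|F_A\|+\rho^7z\big).
\end{equation}
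\end{lemma}

Here is the idea behind Theorem~\ref{thm:trap}. At time $t_1$ the entries $W_{jb}$, $j\in J$, $b\in B$, are negative. By \eqref{eq:redB}, they remain so while $K$ is close enough to a multiple of the identity, that is, while the free rows are nearly orthogonal and of nearly equal length. By \eqref{eq:redA}, the cosine $c$ between two free rows obeys approximately $c'=2/d-2c^2$, in a time variable that grows like $\log t$. A cosine well below $-d^{-1/2}$ would run away. Lemma~\ref{lem:moments} starts every cosine on the positive side, from which it relaxes to $d^{-1/2}$.

\subsection{A family of spurious minima}
\begin{prop}\label{prop:min}
Suppose that the last column of $W$ vanishes, that $R=\lambda_d\e_d^{\otimes3}$, and that the matrices $\w_i\otimes\w_i$ are linearly independent. Then $W$ is a local minimum of $\cL$, with $\cL(W)=\lambda_d^2$.
\end{prop}

\begin{proof}
Write the rows of a nearby matrix as $(u_i,z_i)\in\RR^{d-1}\times\RR$. Keep only the entries of the residual in which the index $d$ occurs once or three times. This gives
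\[
\cL\ge3\Big\|\sum_iz_i\,u_i\otimes u_i\Big\|^2+\Big(\lambda_d-\sum_iz_i^3\Big)^2\ge\lambda_d^2+c\|z\|^2-2\|z\|^3
\]
on a neighborhood of $W$, where $c>0$ by linear independence.
\end{proof}

Three pairwise non-parallel vectors in a plane have linearly independent squares. So the proposition applies to every matrix of the form described in Theorem~\ref{thm:min}. For $T_\e$, an explicit example comes from the identity
\[
9(x^3+y^3)=(2x-y)^3+(2y-x)^3+2(x+y)^3 .
\]
In the language of \cite{AV}, these minima are symmetry breaking, with isotropy containing a diagonal copy of $S_{d-3}$.

\section{Concluding remarks}
For gradient descent from a small initialization, the obstruction that matters is the third-order saddle $W^*$, together with the minima attached to it. The probability of meeting it is explicit for unit weights, is largest for those weights, and decays exponentially in the number of extra terms.

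The results have three limitations. First, we have not optimized $C$, and \eqref{eq:standing} excludes the Xavier scale $\sigma=d^{-1/2}$. Second, only order three and the Frobenius norm are treated. Third, when two or more rows are free we do not determine what happens after time $\sigma^{-4}\exp(d^\beta)$. For $T_\e$ and $k=d$, the probability of \emph{eventual} convergence to a global minimizer is therefore only shown to lie between $0.1211-o(1)$ and $0.4654+o(1)$.

\appendix

\section{Generalities}\label{app:gen}
\begin{lemma}\label{lem:local}
Let $W\in\cU$ and $r=\|W_J\|$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|W_A-W^*_A\|+\|R-T_B\|\lesssim\|F_A\|+r^3$, and $\|F_J\|\lesssim r^2$;
\item $\|F_A^+\|\le(1-hD^{-2})\|F_A\|+h\,O^*(r^2)\|F_J\|$;
\item $\cL^+\le\cL-h\|F\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:F}, $F(W^*)=0$ and the Jacobian of $F$ at $W^*$ is $(-H)\oplus0$. Here $H$ acts diagonally on the matched rows, by $3\mu_a^4$ on the entry $(a,a)$ and by $\mu_a^4$ on the other entries of row $a$. Its spectrum lies in $[D^{-4/3},3]$. On the segments from $W^*$ to $W$ and from $W$ to $W^+$, the Jacobian differs from $(-H)\oplus0$ by $O^*(\sigma^{1/4})$.

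The free rows enter $F_A$ only through the terms $G_{aj}^2\w_j$, which are cubic in $W_J$. Thus
\[
F_A=-\big(H+O^*(\sigma^{1/4})\big)(W_A-W_A^*)+O^*(r^3).
\]
Also $\|R-T_B\|\lesssim\|W_A-W_A^*\|+r^3$, and the first form of \eqref{eq:F} gives $\|F_J\|\lesssim r^2$. This proves (i). Integrating the Jacobian from $W$ to $W^+$ gives
\[
F_A^+=\big(I-hH+hO^*(\sigma^{1/4})\big)F_A+hO^*(r^2)F_J,
\]
which proves (ii). On the same segment $\|\nabla^2\cL\|_{\rm op}\le19$. Hence $\cL^+\le\cL-(6h-\frac{19}2h^2)\|F\|^2$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduced}]
By Lemma~\ref{lem:local}(i), both $W_A-W_A^*$ and $R-T_B$ are $O^*(\rho^3)$. For a normal triple $(a,c,b)$ and $n\in A$, at most one factor of $W_{na}W_{nc}W_{nb}$ is a matched entry. Therefore
\[
R_{acb}=T_{acb}-\sum_{l\in J}W_{la}W_{lc}W_{lb}+O^*(\rho^6).
\]
For $a\in A$ and any $b$, \eqref{eq:F} gives $F_{ab}=W_{aa}^2R_{aab}+O^*(\rho^6)$. So all tangent entries of $R$ are $O^*(\rho^4)$.

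Let $b\in A$ and put $x_a=W_{ja}W_{la}$. The sum of $x_ax_c$ over the pairs for which $(a,c,b)$ is normal equals
\[
(G_{jl}-x_b)^2-\sum_{a\in A\setminus\{b\}}x_a^2=K_{jl}-2G_{jl}x_b+2x_b^2 .
\]
The first form of \eqref{eq:F} now gives \eqref{eq:redA}.

Let $b\in B$ and $\zeta=\max_{a\in A}|W_{ab}|$. For $a,c\in A$ and $l\in J$ we have $G_{ac}^2=\mu_a^4\mathbf 1_{a=c}+O^*(\rho^3)$ and $G_{al}^2=\mu_a^2W_{la}^2+O^*(\rho^5)$. The second form of \eqref{eq:F}, applied to $F_{ab}$, gives
\[
\mu_a^2W_{ab}=-\sum_{l\in J}W_{la}^2W_{lb}+O^*\big(\|F_A\|+\rho^3\zeta+\rho^5z\big).
\]
Hence $\zeta\lesssim\|F_A\|+\rho^2z$, and the term $\rho^3\zeta$ may be dropped. Substituting this into the second form of \eqref{eq:F} for $F_{jb}$ gives \eqref{eq:redB}.
\end{proof}

\section{Proofs}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:first}}
We work on $\cE$, where every finite $s_{ia}$ lies in $[D^{-1},D^4]$. Put $x_a=W_{aa}$ for $a\in A$, and $x_i=0$ for a free row or column $i$. We prove by induction on $t\le t_1$ that
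\begin{equation}\label{eq:ind}
D^{-3}\sigma\le x_a\le1.1\quad(a\in A),\qquad|W_{ia}|\le D^7\sigma\quad((i,a)\text{ unmatched}).
\end{equation}
Under \eqref{eq:ind}, $G_{ii}=x_i^2+O^*(\sigma^2)$ and $G_{ij}=O^*(\sigma)$ for $i\ne j$. More precisely, $G_{ia}=x_aW_{ia}+O^*(x_i\sigma+\sigma^2)$ for $a\in A\setminus\{i\}$. So \eqref{eq:F} gives, for matched and unmatched pairs respectively,
\begin{align}
F_{aa}&=x_a^2\big(\lambda_a-x_a^3+O^*(\sigma)\big),\label{eq:matched}\\
F_{ia}&=(\lambda_a-x_a^3)W_{ia}^2-x_i^4W_{ia}+O^*(x_i\sigma^2+\sigma^3).\label{eq:unmatched}
\end{align}
Assume \eqref{eq:ind} up to some time before $t_1$. The estimates below then hold up to one step later, and they imply \eqref{eq:ind} there.

\subsubsection*{Matched entries}
Let $\eta=O^*(\sigma)$ bound the error term in \eqref{eq:matched}. The two maps $x\mapsto x+hx^2(\lambda_a\pm\eta-x^3)$ are increasing on $[0,1.1]$. Hence $x_a^3\le\lambda_a+\eta$ at all times, and once $x_a$ is above a level whose cube is at most $\lambda_a-\eta$, it stays above that level. This gives the first part of \eqref{eq:ind}.

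While $x_a\le\sqrt\sigma$, each step lowers $1/x_a$ by $h\lambda_a(1+O^*(\sqrt\sigma))$. So $x_a$ passes $\sqrt\sigma$ at time $s_a/\sigma+O^*(\sigma^{-1/2})$. Next, while $x_a^3\le\lambda_a/2$, each step lowers $1/x_a$ by at least $h\lambda_a/4$. After that, while $x_a^3\le\lambda_a-\sqrt\sigma$, each step raises $x_a$ by at least $h\sqrt\sigma/D^2$. Each of the last two stages lasts a time $O^*(\sigma^{-1/2})$. Thus, for some $\varsigma$ with $\sqrt\sigma\le\varsigma\lesssim\sqrt\sigma$,
\begin{equation}\label{eq:switch}
x_a\le\sqrt\sigma\ \text{ if }\sigma t\le s_a-\varsigma,\qquad|x_a^3-\lambda_a|\le\sqrt\sigma\ \text{ if }\sigma t\ge s_a+\varsigma .
\end{equation}

\subsubsection*{Unmatched entries}
Suppose first that $\sigma t\le s_i-\varsigma$. As long as $|W_{ia}|\ge D^{-7}\sigma$, equation \eqref{eq:unmatched} gives
\[
1/W_{ia}^+=1/W_{ia}-h\big(\lambda_a-x_a^3+O^*(\sqrt\sigma)\big).
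\]
Summing and using \eqref{eq:switch}, we get
\begin{equation}\label{eq:explicit}
\frac\sigma{W_{ia}(t)}=\frac1{g_{ia}}-\lambda_a\min\{\sigma t,s_a\}+O^*(\sqrt\sigma).
\end{equation}
By \eqref{eq:stable}, (E1) and (E2), the main term has absolute value between $D^{-6}/2$ and $D^6$ whenever $\sigma t\le s_i$ and $t\le t_1$. So $D^{-7}\sigma\le|W_{ia}|\le3D^6\sigma$ throughout this stage.

At all times, \eqref{eq:unmatched} gives $|W_{ia}^+|\le(1-hx_i^4)|W_{ia}|+hO^*(\sigma^2)$. While $|\sigma t-s_i|\le\varsigma$, the entry can therefore grow only by $O^*(\sigma^{3/2})$ in total. Afterwards $x_i^4\ge D^{-2}$, so $|W_{ia}^+|\le\max\{|W_{ia}|,\sigma\}$. Hence $|W_{ia}|\le4D^6\sigma$. This closes the induction and proves (a).

\subsubsection*{The state at time $t_1$}
For $t_1/2\le t\le t_1$, \eqref{eq:switch} shows that $W\in\cU$, and $\|W_J\|\lesssim\sigma$. Iterate Lemma~\ref{lem:local}(ii) over this interval and then apply (i). At time $t_1$ this gives
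\begin{equation}\label{eq:t1A}
\|F_A\|\lesssim\sigma^4,\qquad\|W_A-W_A^*\|\lesssim\sigma^3 .
\end{equation}
Part (b) follows. If $J$ is empty, (ii) makes $\|F_A\|$ decay geometrically and (i) keeps the iterates in $\cU$. This proves (c).

For later use, \eqref{eq:explicit} shows that at time $t_1$ every entry of $W_J$ has absolute value at least $D^{-7}\sigma$. It also gives, for $j\in J$, $a\in A$ and $b\in B$,
\begin{equation}\label{eq:t1J}
W_{ja}=\sigma\big(f_{ja}+O^*(\sqrt\sigma)\big),\qquad-\lambda_bt_1W_{jb}=1+O(1/D).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:law}}
By Section~\ref{sec:matching}, it remains to prove \eqref{eq:dom} and the lower bound in \eqref{eq:twosided}. The upper bound then follows from \eqref{eq:eigen}.

If the chain \eqref{eq:rate} reaches a single column, the remaining total rate is at most $(m+1)\log2$. Hence
\begin{equation}\label{eq:last}
\PP(N=1)\ge2^{-m-1}\,\PP(N\le1),
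\end{equation}
which implies the lower bound.

To prove \eqref{eq:dom}, fix a nondecreasing function $\phi$. We construct a supermartingale from an auxiliary system. Given $\xi_1\ge\dots\ge\xi_j\ge0$, take $j$ columns and $j+m$ rows. Give the pair $(i,a)$ the level $\xi_a-X_{ia}$, where the $X_{ia}$ are independent exponentials of mean one. Match greedily, scanning the positive levels in decreasing order. Let $V(\xi)$ be the expectation of $\phi$ at the final number of free columns.

Put $\xi_{j+1}=0$. Between the levels $\xi_a$ and $\xi_{a+1}$, the last $j-a$ columns cannot be matched. So the number $n$ of free columns evolves there with generator $\cG_{j-a}$, where
\[
\cG_i\psi(n)=(n-i)(n+m)\big(\psi(n-1)-\psi(n)\big),\qquad n\ge i .
\]
Thus $V(\xi)=[e^{(\xi_1-\xi_2)\cG_{j-1}}\cdots e^{\xi_j\cG_0}\phi](j)$, which is smooth in $\xi$. Write $\xi_{-a}$ for $\xi$ with $\xi_a$ removed. We claim that
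\begin{equation}\label{eq:hjb}
(j+m)\big(V(\xi_{-a})-V(\xi)\big)\le\partial_aV(\xi).
\end{equation}

Let $\psi=e^{(\xi_a-\xi_{a+1})\cG_{j-a}}\cdots e^{\xi_j\cG_0}\phi$. It is nondecreasing, because two copies of a death chain can be coupled so as not to cross. Let $n$ be the number of free columns at level $\xi_a$. Then $V(\xi)=\EE\psi(n)$, and differentiating the product gives
\[
\partial_aV(\xi)=\EE\big[(\cG_{j-a}-\cG_{j-a+1})\psi(n)\big]=\EE\big[(n+m)(\psi(n-1)-\psi(n))\big].
\]
Now delete column $a$ and a uniformly random row, and keep all other levels. If $n'$ is the resulting number of free columns at level $\xi_a$, then $V(\xi_{-a})=\EE\psi(n')$.

Column $a$ plays no part above level $\xi_a$. Apart from it, the free vertices of the two scans differ at each moment by exactly one vertex: either the original scan has an extra free row, or the new scan has an extra free column. Indeed, a pair accepted by only one scan uses the extra vertex and exchanges the two cases. Hence $n'\le n$. If the deleted row is still free at level $\xi_a$ in the original scan, the scans agree and $n'=n-1$. Given the levels, this has probability $(n+m)/(j+m)$. Therefore
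\[
\EE\psi(n')-\EE\psi(n)\le\EE\Big[\frac{n+m}{j+m}\big(\psi(n-1)-\psi(n)\big)\Big],
\]
which is \eqref{eq:hjb}.

Order the columns so that $\lambda_1\le\dots\le\lambda_d$, and put $\xi_a(s)=\log2-\Lambda_a(s)$. Then $\xi_1(s)\ge\dots\ge\xi_d(s)$ for all $s$. By \eqref{eq:rate} and \eqref{eq:hjb}, the process $V\big((\xi_a(s))_{a\in I(s)}\big)$ is a bounded supermartingale. It starts at $\EE\phi(N_{d,m})$ and tends to $\phi(N)$. Hence $\EE\phi(N)\le\EE\phi(N_{d,m})$, which proves \eqref{eq:dom}.

\subsection{Proof of Lemma~\ref{lem:moments}}
For $a\in A$, write $\gamma_a=g_{aa}$ and let $n_a$ be the number of free columns just before $a$ is matched. In the chain \eqref{eq:rate}, the total rate that a column accumulates before its removal exceeds $x$ with probability at most $e^{-x}$. For $a\in A$ this total is at least $n_a\Lambda_a(s_a)\ge n_a(1-\Phi(\gamma_a))$. Together with a union bound on the Gaussians, this shows that with probability $1-o(1)$,
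\begin{equation}\label{eq:gamma}
1-\Phi(\gamma_a)\le\frac{2\log d}{n_a},\qquad\gamma_a\le3\sqrt{\log d}\qquad(a\in A).
\end{equation}
Condition on the matching and on the $\gamma_a$, and assume \eqref{eq:gamma} and $N\le N_0$. By \eqref{eq:stable}, the $g_{ja}$ with $j\in J$, $a\in A$ are now independent, and $g_{ja}$ is a standard Gaussian conditioned to be less than $\gamma_a$.

We always have $f_{ja}>-\gamma_a$. The event $f_{ja}>d^\nu$ requires $\gamma_a-g_{ja}<\gamma_a^2d^{-\nu}$. By Mills' bound $\Phi'(\gamma)\le(1+\gamma)(1-\Phi(\gamma))$ and \eqref{eq:gamma}, it has probability $O(d^{-\nu}\log^3d/n_a)$. The $n_a$ are distinct positive integers, so these probabilities sum to $o(1)$. We may thus replace $f_{ja}$ by $\hat f_{ja}=\min\{f_{ja},d^\nu\}$, whose law does not depend on $j$.

The columns with $n_a<\sqrt d$ contribute $O(d^{1/2+4\nu})$ to each sum in the lemma. For any other column, \eqref{eq:gamma} and Mills' bound give $\gamma_a^2\ge0.8\log d$. The event $g_{ja}>\gamma_a/2$ then has probability $O(d^{-0.1})$, and contributes $O(d^{-0.06})$ to each of the first four moments of $\hat f_{ja}$. Outside this event, \eqref{eq:f} gives
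\[
\frac{g_{ja}^2}{\gamma_a+|g_{ja}|}\le\hat f_{ja}-g_{ja}\le\frac{2g_{ja}^2}{\gamma_a}.
\]
So, uniformly over these columns, $\EE\hat f_{ja}\asymp(\log d)^{-1/2}$, and the first four moments of $\hat f_{ja}$ tend to $0,1,0,3$.

Set $v_0=d^{-1}\sum_a\EE\hat f_{ja}^2$ and $c_0=(dv_0)^{-1}\sum_a(\EE\hat f_{ja})^2$. Each of the boundedly many sums in the lemma has variance at most $d^{1+8\nu}$. By Chebyshev's inequality, with probability $1-o(1)$ all of them are within $d^{3/4}$ of their means.

\subsection{Proof of Theorem~\ref{thm:trap}}
By \eqref{eq:dom} and \eqref{eq:tail}, $\PP(N>N_0)\le2/N_0$. It therefore suffices to argue for a fixed $N_0$ and large $d$, assuming $\cE$, $N\le N_0$, and the conclusion of Lemma~\ref{lem:moments} with $\nu=\min\{1/100,(1-\beta)/4\}$. The case $\ell=0$ follows from Proposition~\ref{prop:first}(c), so let $\ell\ge1$. Below, $O$ and $o$ may depend on $m,N_0,\beta$, and are uniform in everything else.

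\subsubsection*{Reference sequences}
Put $\epsilon=d^{\nu-1/2}$. Starting at time $t_1$ from $\rho=\sigma\sqrt{dv_0}$, $p=1/t_1$ and $c=c_0$, define
\begin{gather*}
\rho^+=\rho(1-h\rho^4),\qquad p^+=p(1-hp-h\rho^4),\\
c^+=c+\delta(2/d-2c^2),\qquad\text{where }\delta=h\rho^4/(1-h\rho^4).
\end{gather*}
Each step increases $\rho^{-4}$ by at least $4h$. Hence $\rho\le\min\{2\sigma\sqrt d,\,t^{-1/4}\}$, and over the time interval of the theorem
\[
\textstyle\sum\delta\le1+\frac12\log\big(1+8d^2\exp(d^\beta)\big)\le d^\beta .
\]
The sequence $c$ decreases and stays above $d^{-1/2}$, so $\epsilon^2=o(c)$. Its recursion gives $\sum\delta c^2\le c_0/2+d^{\beta-1}$. Consequently
\begin{equation}\label{eq:summable}
\textstyle\sum\delta\,(c^2+\epsilon^2)=o(1).
\end{equation}
The ratio $p/\rho$ decreases. The ratio $p/\rho^4$ starts above $1$, increases whenever it is at most $2$, and cannot halve in one step. Thus
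\begin{equation}\label{eq:prho}
\rho^4\le p\le D^{-5}\rho .
\end{equation}

\subsubsection*{Induction hypothesis}
Let $U=(W_{ja}/\rho)_{j\in J,a\in A}$, with columns $U_a\in\RR^\ell$. Put $\Gamma=UU^\top-I$, and $v_{jb}=-\lambda_bW_{jb}/p$ for $j\in J$, $b\in B$. We claim that throughout the time interval $W\in\cU$ and
\begin{equation}\label{eq:H}
\begin{gathered}
\|U_a\|\le3\sqrt\ell\,\epsilon,\qquad|v_{jb}-1|\le\tfrac12,\\
|\Gamma_{jj}|\le c^2+\epsilon^2,\qquad|\Gamma_{ij}-c|\le c/2\quad(i\ne j).
\end{gathered}
\end{equation}
At time $t_1$ this follows from \eqref{eq:t1J} and Lemma~\ref{lem:moments}. Assume the claim up to time $t$. We prove it at time $t+h$.

\subsubsection*{The matched rows}
By \eqref{eq:H}, $\|W_J\|=(\sqrt\ell+o(1))\rho$. By \eqref{eq:F} and Lemma~\ref{lem:local}(i),
\[
\|F_J\|\lesssim p^2+\rho^5+\rho^2\|F_A\| .
\]
Put $\omega=\rho^2(p^2+\rho^5)$. Lemma~\ref{lem:local}(ii) and the recursions for $\rho$ and $p$ give
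\[
\|F_A^+\|\le(1-\tfrac12hD^{-2})\|F_A\|+hO^*(\omega),\qquad\omega^+\ge(1-\tfrac14hD^{-2})\omega .
\]
By \eqref{eq:t1A}, $\|F_A\|\lesssim\omega$ at time $t_1$. Hence $\|F_A\|\lesssim\omega\lesssim\rho^4$ up to time $t$. Lemma~\ref{lem:local}(i) then gives
\begin{equation}\label{eq:dist}
\|W-W^*\|\le2\sqrt\ell\,\rho .
\end{equation}
In particular $W^+\in\cU$. Also, Lemma~\ref{lem:reduced} applies up to time $t$.

\subsubsection*{The columns of $U$}
Put $M=\rho^{-4}K-I$ and $Q_{ij}=\sum_aU_{ia}^2U_{ja}^2=O(\epsilon^2)$. By \eqref{eq:prho}, the free columns contribute $O(d^{-8}\rho^2)$ to $G_{ij}$ for $i,j\in J$. So, for $i\ne j$,
\begin{equation}\label{eq:M}
M_{jj}=2\Gamma_{jj}+\Gamma_{jj}^2-Q_{jj}+O(d^{-8}),\qquad M_{ij}=\Gamma_{ij}^2-Q_{ij}+O(d^{-8}).
\end{equation}
In particular $\|M\|=O(c^2+\epsilon^2)$. Equation \eqref{eq:redA} becomes
\begin{equation}\label{eq:U}
U^+=U+\delta(-MU+E),\qquad E_{ja}=2U_{ja}^3+O\big(c\|U_a\|^3+d^{-3}\big).
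\end{equation}
Thus $\|U_a^+-U_a\|\le\delta\,O(c^2+\epsilon^2)\|U_a\|+\delta\,O(d^{-3})$. By \eqref{eq:summable} and Gronwall's inequality, up to time $t+h$,
\[
\|U_a-U_a(t_1)\|\le o(1)\|U_a(t_1)\|+O(d^{-2}).
\]
This proves the first bound in \eqref{eq:H}. It also shows that each sum over $a$ of a quartic monomial in $U_a$ has changed by $o(1/d)$. By Lemma~\ref{lem:moments}, all entries of $Q$ and $EU^\top$ are $O(1/d)$, and
\begin{equation}\label{eq:fourth}
Q_{ij}=(1+o(1))/d,\qquad(EU^\top)_{ij}=o(1/d)\qquad(i\ne j).
\end{equation}

\subsubsection*{The Gram matrix}
By \eqref{eq:U},
\[
\Gamma^+=\Gamma+\delta\big(-2M-M\Gamma-\Gamma M+EU^\top+UE^\top+O(d^{-3})\big).
\]
Here $\|M\Gamma\|=O(c^3+c\epsilon^2)=o(c^2)$. Since $1/d=o(\epsilon^2)$ and $1/d\le c^2$, equations \eqref{eq:M} and \eqref{eq:fourth} give
\begin{align*}
\Gamma_{jj}^+&=(1-4\delta)\Gamma_{jj}+\delta\,o(c^2+\epsilon^2),\\
\Gamma_{ij}^+-c^+&=\big(1-2\delta(\Gamma_{ij}+c)\big)(\Gamma_{ij}-c)+\delta\,o(c^2).
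\end{align*}
We have $\Gamma_{ij}+c\ge3c/2$ and $c^+\ge(1-2\delta c)c$. Hence
\begin{gather*}
|\Gamma_{jj}^+|\le(1-\delta)(c^2+\epsilon^2)\le(c^+)^2+\epsilon^2,\\
|\Gamma_{ij}^+-c^+|\le(1-3\delta c)c/2+\delta\,o(c^2)\le c^+/2 .
\end{gather*}

\subsubsection*{The free columns}
By \eqref{eq:prho} and $\|F_A\|\lesssim\omega$, the error in \eqref{eq:redB} is $O^*(\rho^5p)$. That equation therefore gives
\[
v_{jb}^+-1=\frac{1-hp(v_{jb}+1)-h\rho^4}{1-hp-h\rho^4}\,(v_{jb}-1)+\delta\,O\big(\|M\|+d^{-3}\big).
\]
The fraction lies in $[0,1]$. By \eqref{eq:t1J} and \eqref{eq:summable}, $|v_{jb}^+-1|=o(1)$. This closes the induction. The theorem follows from \eqref{eq:dist} and the bound on $\rho$.

\subsection{Proof of Theorem~\ref{thm:min}}
The limit of $\PP(N=1)$ was computed in Section~\ref{sec:matching}. By \eqref{eq:dom} and the monotonicity of \eqref{eq:tail} in $d$, we have $\PP(N\le1)\ge0.1211+0.5346$ for all weights. Then \eqref{eq:last} gives $\PP(N=1)>0.32$.

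Now work on $\cE\cap\{N=1\}$. Give the free row and the free column the label $d$. Write $y=(y_1,\dots,y_d)$ for the free row and $r=\|y\|$. Let $\cK$ be the set of $W\in\cU$ such that all $y_b\ne0$, $y_d<0$, and
\begin{equation}\label{eq:cone}
|W_{ab}|\le|y_ay_b|\qquad(a\in A,\ b\ne a).
\end{equation}
At time $t_1$ we have $|y_b|\ge D^{-7}\sigma$, so \eqref{eq:t1A} and \eqref{eq:t1J} give $W(t_1)\in\cK$.

\subsubsection*{Step 1: if $W\in\cK$ and $W^+\in\cU$, then $W^+\in\cK$}
On $\cK$ we have $G_{ad}=O^*(|y_a|)$ and $G_{ac}=O^*(|y_ay_c|)$ for distinct $a,c\in A$. The second form of \eqref{eq:F} gives
\[
F_{db}=O^*(r|y_b|),\qquad F_{ab}=-G_{aa}^2W_{ab}+O^*(r|y_ay_b|)\quad(a\in A,\ b\ne a).
\]
So $y_b^+=y_b(1+hO^*(r))$, and signs are preserved. Since $D^{-2}\le G_{aa}^2\le2$,
\[
|W_{ab}^+|\le\big(1-hD^{-2}+hO^*(r)\big)|y_ay_b|\le|y_a^+y_b^+| .
\]

\subsubsection*{Step 2: a \L ojasiewicz inequality on $\cK$}
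For a normal triple $(a,c,b)$ and $n\in A$, \eqref{eq:cone} gives $|W_{na}W_{nc}W_{nb}|\le2r|y_ay_cy_b|$. Hence
\begin{equation}\label{eq:normal}
R_{acb}=\lambda_d\mathbf 1_{a=c=b=d}-y_ay_cy_b\big(1+O^*(r)\big)\qquad((a,c,b)\text{ normal}).
\end{equation}
In particular $R_{ddd}>\lambda_d$, so $\Xi\defeq\cL-\lambda_d^2$ is positive.

Let $\Theta$ be the largest absolute value of a tangent entry of $R$. Put
\[
P_b=\sum_{(a,c)\,:\,(a,c,b)\text{ normal}}R_{acb}\,y_ay_c .
\]
By \eqref{eq:normal} and $y_d<0$, every term of $P_b$ has the sign of $-y_b$. There is no cancellation, so
\begin{equation}\label{eq:P}
y_a^2y_c^2|y_b|\le2|P_b|\quad((a,c,b)\text{ normal}),\qquad\lambda_dy_d^2\le|P_d| .
\end{equation}
For $n\in A$, \eqref{eq:cone} also gives
\begin{equation}\label{eq:pair}
|W_{na}W_{nc}|\le2|y_ay_c|\qquad\text{unless }a=c=n.
\end{equation}
The first form of \eqref{eq:F} now yields, for all $b$ and all $n\in A$,
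\[
F_{db}=P_b+O^*(r^2\Theta),\qquad F_{nb}=W_{nn}^2R_{nnb}+O^*(|P_b|+r^2\Theta).
\]
Since $r\le\sigma^{1/4}$, the terms $r^2\Theta$ can be absorbed, and
\begin{equation}\label{eq:control}
\Theta+\max_b|P_b|\lesssim\|F\| .
\end{equation}
Order a normal triple so that $|y_b|$ is smallest. Then $|y_ay_cy_b|^{5/3}\le y_a^2y_c^2|y_b|\lesssim\|F\|$. Likewise $y_d^2\lesssim\|F\|$. By \eqref{eq:normal},
\begin{equation}\label{eq:loj}
\Xi\lesssim\Theta^2+\max_{\rm normal}|y_ay_cy_b|^2+|y_d|^3\lesssim\|F\|^{6/5}.
\end{equation}

\subsubsection*{Step 3: convergence}
Suppose $W,W^+\in\cK$. By concavity and Lemma~\ref{lem:local}(iii), $\Xi^{1/6}-(\Xi^+)^{1/6}\ge\frac16\Xi^{-5/6}h\|F\|^2$. With \eqref{eq:loj} this gives $h\|F\|\lesssim\Xi^{1/6}-(\Xi^+)^{1/6}$. Also $\Xi(t_1)\lesssim\sigma^3$, by \eqref{eq:t1A} and Lemma~\ref{lem:local}(i). So, if the iterates lie in $\cK$ from $t_1$ to $t$, then
\begin{equation}\label{eq:length}
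\sum_{t_1\le t'<t}h\|F(W(t'))\|\lesssim\sqrt\sigma .
\end{equation}
It follows that $W(t)$ and $W(t+h)$ are within $O^*(\sqrt\sigma)$ of $W^*$. By Step 1, $W(t+h)\in\cK$. Hence the iterates never leave $\cK$, and \eqref{eq:length} holds for all $t$. They converge to a critical point $W^\infty\in\cU$.

\subsubsection*{Step 4: two coordinates of $y$ survive}
Fix $b\in A$. We first modify $y_b$ so as to remove the tangent entries $R_{aab}$, $a\ne b$, from its evolution. Define $\theta_n$, $n\in A\setminus\{b\}$, by the linear system
\[
\sum_{n\in A\setminus\{b\}}\theta_nW_{na}^2=y_a^2\qquad(a\in A\setminus\{b\}).
\]
On $\cU$ its matrix is $\operatorname{diag}(\mu_a^2)+O^*(\sigma^{1/4})$. So $\theta=O^*(r^2)$, and $\theta$ is $O^*(1)$-Lipschitz in $W$. Put $\tilde y_b=y_b-\sum_n\theta_nW_{nb}$, which equals $y_b(1+O^*(r^3))$ by \eqref{eq:cone}. Then
\[
\tilde y_b^+-\tilde y_b=h\sum_{a,c}R_{acb}\Big(y_ay_c-\sum_n\theta_nW_{na}W_{nc}\Big)-\sum_n(\theta_n^+-\theta_n)W_{nb}^+ .
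\]
The last sum is $hO^*(\|F\||y_b|)$. The bracket vanishes for $a=c\in A\setminus\{b\}$, and otherwise equals $y_ay_c(1+O^*(r^2))$ by \eqref{eq:pair}. The remaining tangent triples have $a=b$ or $c=b$. By \eqref{eq:control} they contribute $hO^*(\|F\||y_b|)$. So do the normal triples containing $d$, by \eqref{eq:normal} and $y_d^2\lesssim\|F\|$. Applying \eqref{eq:normal} to the other normal triples, we obtain
\begin{equation}\label{eq:log}
\log\frac{\tilde y_b^+}{\tilde y_b}=-h\psi_b\big(1+O^*(r)\big)+hO^*(\|F\|),\qquad\psi_b\defeq\sum_{\substack{a,c\in A\setminus\{b\}\\a\ne c}}y_a^2y_c^2 .
\end{equation}

Label $A$ so that $|y_1|$ and $|y_2|$ are the two largest of the $|y_a|$, $a\in A$, at time $t_1$. We claim that $\sum_th\psi_b<\infty$ for $b=1,2$. For $d=3$ we have $\psi_1=\psi_2=0$. For $d\ge4$, put
\[
\chi=\max\big\{|\tilde y_c/\tilde y_b|:\ b\in\{1,2\},\ 3\le c\le d-1\big\},\qquad\varpi=y_1^2y_2^2 .
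\]
By (E1), (E3) and \eqref{eq:t1J}, $\chi(t_1)\le1-D^{-10}$. As long as $\chi\le1-D^{-11}$, we have for all such $b$ and $c$
\begin{gather*}
\psi_c-\psi_b=2(y_b^2-y_c^2)\sum_{a\in A\setminus\{b,c\}}y_a^2\ge D^{-11}\varpi,\\
\psi_c\le d^2\varpi,\qquad\psi_b\le2d^2\chi^2\varpi .
\end{gather*}
By \eqref{eq:log} and \eqref{eq:length},
\[
\chi(t)\le\chi(t_1)\exp\Big(O^*(\sqrt\sigma)-\tfrac12D^{-11}\sum_{t_1\le t'<t}h\varpi(t')\Big).
\]
So the bound $\chi\le1-D^{-11}$ persists for all time. Since $h\varpi\le1$, the same inequality gives $\sum_th\varpi\chi^2<\infty$, and the claim follows. By \eqref{eq:log}, $\log|\tilde y_1|$ and $\log|\tilde y_2|$ stay bounded. Hence $y_1y_2\ne0$ at $W^\infty$.

\subsubsection*{Step 5: the limit}
For every $b\ge3$ the triple $(1,2,b)$ is normal. So \eqref{eq:P} and \eqref{eq:control} force $y_b=0$ at $W^\infty$. By \eqref{eq:normal} and \eqref{eq:control}, $R=\lambda_d\e_d^{\otimes3}$ there. By \eqref{eq:cone}, the last column vanishes, the rows $1,2,d$ lie in the span of $\e_1,\e_2$, and every other row $a$ is a multiple of $\e_a$. Since $R_{aaa}=0$, that row is $\mu_a\e_a$.

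The rows $\w_1,\w_2$ are close to $\mu_1\e_1,\mu_2\e_2$, so they are not parallel. By \eqref{eq:cone},
\[
|W_{11}y_2-W_{12}y_1|\ge|y_2|(W_{11}-y_1^2)>0,
\]
so $\w_1$ is not parallel to $y$. The same holds for $\w_2$. Thus $W^\infty$ has the stated form, and it is a non-global local minimum by Proposition~\ref{prop:min}. \qed

\end{document}
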